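# Why the grey wolf optimizer is fast at the origin: coordinate collapse and polylogarithmic convergence time without the stagnation assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The grey wolf optimizer (GWO) owes much of its reputation to benchmarks whose minimizer is the origin. This paper proves that on such benchmarks it can be exponentially faster than any comparison-based method that has to locate the minimizer. The leaders move, the linear schedule is the standard one, and projection onto a box is allowed. Firstly, for every objective function, frequent replacement of the leaders is shown to drive all but a few coordinates to zero exponentially fast. Then the original elitist GWO is shown to minimize the $\ell_1$ norm in dimension $D$, and all small perturbations of it, to relative accuracy $\varepsilon$ with $\mathrm{polylog}(D)\ln(1/\varepsilon)$ evaluations. After a random shift of the same function, every comparison-based method needs $\Omega(D/\ln D)$ evaluations. Finally, when the leaders are taken from the current population, $O(\ln(D/\varepsilon))$ evaluations suffice for every objective that is monotone in the $|x_j|$, including the sphere.

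## 1. Introduction

The GWO [1] moves $N$ search agents around three leaders. It is widely used, and it reaches very small errors on classical test functions.

Wang and Shi [2,3] developed a probabilistic theory of the GWO under the stagnation assumption, which freezes the leaders. They derived the moments of the sampling distribution and used them to study global convergence. In their experiments, the frozen algorithm needs about $3\times10^7$ iterations on a five-dimensional quadratic, while moving leaders solve several origin-centred problems in about ten. They attribute the advantage of moving leaders to guidance towards the optimum, and leave its analysis open.

Other work points to a different cause. Niu et al. [4] showed that the GWO deteriorates as the optimum moves away from the origin. Kůdela [5,6] found such a bias in 47 of 90 methods, with a ratio of about $9\times10^5$ between the shifted and unshifted errors of the GWO. Xu et al. [7] recently confirmed its prevalence and associate it with multiplicative operators. For another swarm method, Vrabel [8] showed that state-dependent noise can leave coordinate subspaces invariant. None of these works bounds the speed that the bias produces. The natural yardstick is the result of Teytaud and Gelly [9]: comparisons carry little information, so the cost of locating an optimum grows at least almost linearly with $D$.

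This paper shows that the GWO beats that yardstick exponentially at the origin, and identifies the mechanism. Each replacement of the leaders multiplies a coordinate by a random factor with mean about one, and products of such factors tend to zero. This happens in all coordinates at once, whereas selection can protect only a few. To my knowledge, no bound sublinear in $D$ was previously known for the GWO.

Section 2 describes the algorithm, and section 3 states the main results. Section 4 carries out the analysis. Section 5 treats shifted problems and the limits of the results, and section 6 concludes.

## 2. A summary of the GWO

Let $\Omega=\prod_j[-R_j,R_j]$ with $0<R_j\le\infty$, and let $\Pi$ be the coordinatewise projection onto $\Omega$. The case $R_j=\infty$ is the model of [3]. Let $N\ge3$ and $T\ge2$. The initial positions $\mathbf x_i(1)\in\Omega$ are arbitrary; if they are random, we condition on them. The three best are the first leaders. For $1\le t<T$, put $a=2(1-t/T)$ and

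$$\mathbf x_i(t+1)=\Pi\big(\mathbf m(t)+\boldsymbol\xi_i(t)\big),\qquad \mathbf m(t)=\frac13\sum_{k=1}^3\mathbf p_k(t),\tag{2.1}$$

$$\xi_{ij}(t)=\frac13\sum_{k=1}^3A_{kj}\,\big|C_{kj}\,p_{kj}(t)-x_{ij}(t)\big|.\tag{2.2}$$

The coefficients $A_{kj}\sim U[-a,a]$ and $C_{kj}\sim U[0,2]$ are drawn independently for all $i,j,k,t$. A run uses $NT$ evaluations. Three rules for updating the leaders are considered.

- **Sequential rule.** For $i=1,\dots,N$ in turn, $\mathbf x_i(t+1)$ overwrites $\mathbf p_k$ for the smallest $k$ with $f(\mathbf x_i(t+1))<f(\mathbf p_k)$, if there is one. This is Eqs. (2.3)–(2.5) of [3].
- **Best-so-far rule.** The leaders are the three best among the old leaders and the new agents, as in the text of [1].
- **Memoryless rule.** The leaders are the three best new agents, as in the description in [10].

In the last two rules, ties are broken by age and then by index. The first two rules are called *elitist*. Under them, each $f(\mathbf p_k(t))$ is non-increasing in $t$.

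Table I Nomenclature

| Symbol | Meaning |
|---|---|
| $f$, $D$ | Measurable objective and its dimension |
| $F_1\le F_2\le F_3$, $\bar F$ | Fitness values of the leaders, and their mean |
| $F_0$ | $\max_i f(\mathbf x_i(1))$ |
| $u_j(t)$ | $\frac13\sum_k\lvert p_{kj}(t)\rvert$ |
| $s_j(t)$ | Largest modulus of coordinate $j$ among all agents and leaders |
| $\delta$, $\Lambda$ | Failure probability in $(0,1)$, and $\ln(DNT/\delta)$ |
| $c$, $K$ | Positive absolute constants, which may change from line to line |

Given the state at time $t$, the $\xi_{ij}(t)$ are independent and symmetric, and

$$\mathbb E\,\xi_{ij}^2=\frac{a^2}{27}\sum_k\mathbb E\,(C_{kj}p_{kj}-x_{ij})^2\ \ge\ \frac{a^2}{81}\sum_kp_{kj}^2.\tag{2.3}$$

## 3. Mathematical modelling of the convergence speed with moving leaders

### 3.1 Problem formulation

Put $a_0=1/2000$, $t_1=\lceil(1-a_0/2)T\rceil$ and $t_2=\lfloor(1-a_0/4)T\rfloor$. Thus $a\le a_0$ from time $t_1$ on, and $a\ge a_0/2$ up to time $t_2$.

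A leader is identified by the agent and the iteration that produced it. Starting from $r_0=t$, let $r_{g+1}$ be the first later time at which none of the leaders of time $r_g$ is still a leader. These times are called *renewals*. Write

$$G(t,t')=\#\{g\ge1:\ r_g\le\min(t',t_2)\}.$$

Under the stagnation assumption $G=0$, so the effects studied here cannot be seen.

For the elitist rules, we consider objectives such that, for all $\mathbf x\in\Omega$,

$$f(\mathbf x)\ge\|\mathbf x\|_1-\theta\|\mathbf x\|_2,\qquad \min\{f(\mathbf x),F_0\}\le\|\mathbf x\|_1+\theta\|\mathbf x\|_2.\tag{3.1}$$

Here $\theta\in(0,1/11]$ is an absolute constant, fixed in the proof of lemma 5.

The class contains $\|\mathbf x\|_1+g(\mathbf x)$ whenever $|g(\mathbf x)|\le\theta\|\mathbf x\|_2$. Such a function may be non-separable or discontinuous, and may have infinitely many local minima.

It also contains the Schwefel 2.22 function $\sum_j|x_j|+\prod_j|x_j|$, used in [1,3], provided $F_0\le D$ and $D\ge\theta^{-2}$. Indeed, if $\|\mathbf x\|_1\le D$, the product is at most $(\|\mathbf x\|_1/D)^D\le\|\mathbf x\|_2/\sqrt D$.

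### 3.2 Main propositions

Two difficulties arise once the leaders move. The displacements that enter the leaders are selected, so they are no longer independent or centred. Also, elitist leaders are replaced only by improvements, which might be very rare in high dimension. Proposition 1 deals with the first difficulty, and proposition 2 with the second.

**Proposition 1** (coordinate collapse)

There are absolute constants $\gamma,K>0$ with the following property. For every objective and each of the three rules, with probability at least $1-\delta$, all pairs $t_1\le t<t'\le T$ with $G=G(t,t')\ge K\Lambda$ satisfy

$$\#\{j:\ s_j(t')>e^{-\gamma G}s_j(t)\}\ \le\ K\,\frac{t'-t}{G}\,\ln N.\tag{3.2}$$

The bound involves only the population size and the mean time between renewals.

**Proposition 2** (polylogarithmic convergence time)

Let $f$ satisfy (3.1), and let $N\ge K\Lambda\ln N$. Under either elitist rule, with or without projection, with probability at least $1-\delta$,

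$$f(\mathbf p_1(T))\le4F_0\exp\Big(-\frac{cT}{\Lambda\ln(2D)}\Big).\tag{3.3}$$

For example, let $D$ be large, $\delta=1/D$ and $e^{-D}\le\varepsilon\le1/2$. One can take $N=O(\ln D\,\ln\ln D)$ and $T=O(\ln^2D\,\ln(1/\varepsilon))$. The GWO then reaches $f\le\varepsilon F_0$ with

$$O\big(\ln^3D\ \ln\ln D\ \ln(1/\varepsilon)\big)$$

evaluations. The algorithm commutes with diagonal scalings and is unchanged by strictly increasing transformations of $f$. The result therefore extends to weighted $\ell_1$ norms, however ill-conditioned.

**Proposition 3** (memoryless rule)

Let $\Omega=[-R,R]^D$ with $R<\infty$, and use the memoryless rule.

(1) Let $T\ge K\Lambda$. For every objective, with probability at least $1-\delta$, all but $K\ln N$ coordinates satisfy $s_j(T)\le Re^{-cT}$.

(2) Let $f$ be non-decreasing in each $|x_j|$. For every $N\ge3$ there is $K_N$, depending only on $N$, such that $T\ge K_N\ln(2D/(\varepsilon\delta))$ implies $\max_js_j(T)\le\varepsilon R$ with probability at least $1-\delta$. Here $0<\varepsilon<1$.

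Part (2) covers the sphere, $\max_j|x_j|$, and the test problems $f_1,f_2,f_3$ of [3]. The proofs of proposition 3 and of all lemmas are in the Appendix.

## 4. Convergence speed analysis

### 4.1 Coordinate collapse

Fix one coordinate and omit its index. Let $d(t)$ be the length of the smallest interval containing its values over all agents and leaders. Call the coordinate *coherent* at time $t$ if $d(t)\le s(t)/4$. The first lemma is deterministic and holds however the leaders are chosen.

**Lemma 1**

Let $t_1\le r_0<r_1<\cdots$ be successive renewals, and put $s=s(r_g)$.

(1) From time $r_g$ to time $\min(r_{g+1},T)$, all values have modulus at most $1.006s$, and all displacements have modulus at most $0.002s$.

(2) If the coordinate is coherent at $r_g$, these values have a common sign and modulus at least $0.744s$. The coordinate is then coherent at $r_{g+1}$.

(3) If it is coherent at none of $r_0,\dots,r_{g-1}$, then $s(r_g)\le11(3/4)^gs(r_0)$.

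A *pattern* prescribes, for each iteration, which three distinct members of the old leaders and new agents become $\mathbf p_1,\mathbf p_2,\mathbf p_3$. For $n$ iterations there are at most $(N+3)^{3n}\le N^{6n}$ patterns.

The *forced process* of a pattern uses the same random coefficients as the GWO, but chooses its leaders as prescribed. Its renewal times are deterministic and its coordinates are independent. The actual run coincides with the forced process of the pattern that it generates.

**Lemma 2**

Let $\gamma=a_0^2/11000$. A forced process started from any state at time $t\ge t_1$ satisfies

$$\mathbb E\sqrt{s_j(t')}\le4e^{-\gamma G(t,t')}\sqrt{s_j(t)}.$$

The square root is Kakutani's device for product martingales [11]. The backward weights in the proof form an absolute probability sequence, as used in consensus theory [12]. The counting of patterns below follows the idea of [9].

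*Proof of proposition 1.* Fix $t<t'$, put $n=t'-t$, and condition on the history up to $t$. Fix a pattern with $G\ge4\Lambda/\gamma$.

By lemma 2 and Markov's inequality, each coordinate of its forced process is counted in (3.2) with probability at most $4e^{-\gamma G/2}$. The coordinates are independent and $4D\le e^\Lambda$. Hence at least $k$ of them are counted with probability at most

$$(4De^{-\gamma G/2})^k\le e^{-\gamma Gk/4}.$$

Take the least $k$ with $\gamma Gk/4\ge6n\ln N+2\Lambda$. The probability is then at most $N^{-6n}\delta/T^2$. Summing over patterns and pairs $t,t'$ gives at most $\delta$. Since $\Lambda\le G\le n$, we have $k-1\le32n\ln N/(\gamma G)$. □

### 4.2 Progress of the elitist rules

An agent may be much larger than the leaders in some coordinates. To control this, define for $t\ge t_1$

$$w_j(t_1)=\max_i|x_{ij}(t_1)|,\qquad \beta_j=a_0(2u_j+w_j),\qquad w_j(t+1)=|m_j(t)|+\beta_j(t).$$

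If $|x_j|\le w_j(t)$, an update of $\mathbf x$ has $|\xi_j|\le\beta_j(t)$ and produces a coordinate of modulus at most $w_j(t+1)$. So $w_j$ bounds all agents, although its recursion involves only the leaders. Put

$$\Gamma_j=u_j-|m_j|,\qquad z_j=(w_j-9u_j)_+,\qquad \Gamma=\sum_j\Gamma_j,\qquad Z=\sum_jz_j.$$

Let $\sigma_j$ be the sign of $m_j$, with $\sigma_j=1$ if $m_j=0$.

**Lemma 3**

Let $t\ge t_1$, and let $\mathbf x'$ be an update of a point with $|x_j|\le w_j(t)$ for all $j$. Then, with the right-hand sides evaluated at time $t$,

$$\|\mathbf x'\|_1\le\|\mathbf u\|_1-\tfrac12\Gamma+2a_0Z+\sum_j\sigma_j\xi_j,\tag{4.1}$$

$$Z(t+1)\le44a_0\Gamma+4a_0Z.\tag{4.2}$$

The last sum in (4.1) is symmetric. This is why improvements remain likely in every dimension.

**Lemma 4**

Let $a\in[a_0/2,a_0]$. Fix the leaders and a point $\mathbf x$ in $\Omega$, and suppose that $\rho=(\sum_j(u_j+|x_j|)^2)^{1/2}$ is positive. For an update $\mathbf x'$ of $\mathbf x$, there is an event $E$ with $\mathbb P(E)\ge1/64$ on which $\sum_j\sigma_j\xi_j\le0$. Moreover, for every interval $I$,

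$$\mathbb P\{E,\ \|\mathbf x'\|_1\in I\}\le K_1|I|/\rho,\qquad K_1=768/a_0.$$

Under the sequential rule, three good samples need not replace $\mathbf p_3$, because each may overwrite $\mathbf p_1$. The rule is patience sorting [13] restricted to three piles. To lower $F_3$, we find three good samples that arrive in increasing order of fitness.

**Lemma 5**

Assume (3.1) and an elitist rule. Let $\ell\ge1$ be an integer with $N\ge K(\ell\ln N+\Lambda)$. With probability at least $1-\delta$, every $t\in[t_1+\ell,t_2]$ for which

$$\mathbf u(t)\ne0,\qquad a_0^\ell\|\mathbf w(t-\ell)\|_1\le\theta\|\mathbf u(t)\|_2\tag{4.3}$$

satisfies

$$F_3(t+1)+Z(t+1)\le\bar F(t)+\tfrac23Z(t)-\theta\|\mathbf u(t)\|_2.\tag{4.4}$$

Only one fact about the iterations before $t_1$ is needed.

**Lemma 6**

Assume (3.1) and an elitist rule. Then $\|\mathbf u\|_1\le1.1F_3$ at all times, and for $t\ge t_1$,

$$\|\mathbf w(t+1)\|_1\le1.2F_3(t)+a_0\|\mathbf w(t)\|_1.\tag{4.5}$$

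If $t_1+\lceil\Lambda\rceil\le T$, then $\|\mathbf w(t_1+\lceil\Lambda\rceil)\|_1\le2F_0$ with probability at least $1-\delta$.

### 4.3 Proof of proposition 2

We may assume $F_0>0$. Put

$$\ell=\lceil\ln(24\sqrt D/\theta)\rceil,\qquad L=\lceil3\ln(36\sqrt D/\theta)\rceil.$$

Work on the intersection of the events of proposition 1 and lemmas 5 and 6. It has probability at least $1-3\delta$, and replacing $\delta$ by $\delta/3$ changes only the constants. The rest of the proof is deterministic.

Say that time $t$ has *level* $\Phi$ if $F_3(t)\le\Phi$ and $\|\mathbf w(t)\|_1\le2\Phi$. By (4.5), all later times then have level $\Phi$. If in addition $F_3(t)\le\Phi/2$, time $t+1$ has level $\Phi/2$.

We claim the following for an integer $H=O(\Lambda\ln(2D))$ chosen below. If $t_0\ge t_1$ has level $\Phi\in(0,F_0]$ and $t_0+H\le t_2$, then $F_3(t_0+H)\le\Phi/2$.

Suppose otherwise. By (3.1), $F_3\le2\|\mathbf p_3\|_1\le6\|\mathbf u\|_1$. So throughout $[t_0,t_0+H]$,

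$$\|\mathbf u\|_1\ge\frac{\Phi}{12},\qquad\|\mathbf u\|_2\ge\frac{\Phi}{12\sqrt D}.\tag{4.6}$$

Hence (4.3), and with it (4.4), holds on $[t_0+\ell,t_0+H]$.

*Step 1: renewals are frequent.* Fix $r$ in this interval, and put $\Delta(t)=F_3(t)+Z(t)-F_1(r)$ for $t\ge r$. Since $\bar F(t)\le\frac13F_1(r)+\frac23F_3(t)$, inequality (4.4) gives

$$\Delta(t+1)\le\tfrac23\Delta(t)-\frac{\theta\Phi}{12\sqrt D}.$$

As $\Delta(r)\le3\Phi$, we obtain $\Delta(r+L)<0$ whenever $r+L\le t_0+H$. Then $F_3(r+L)<F_1(r)$, so every leader of time $r$ has been replaced.

*Step 2: the leaders become sparse.* Choose an integer $G_0=O(\Lambda)$ above the threshold of proposition 1, with $e^{-\gamma G_0}\le1/144$. Put $n=LG_0$, and let $t\in[t_0+\ell+n,\,t_0+H]$.

Step 1 gives $G(t-n,t)\ge G_0$. By proposition 1, all but $k_0=KL\ln N$ coordinates satisfy $s_j(t)\le s_j(t-n)/144$. Also

$$\sum_js_j(t-n)\le3\|\mathbf u(t-n)\|_1+\|\mathbf w(t-n)\|_1\le6\Phi.$$

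These coordinates therefore contribute at most $\Phi/24$ to $\|\mathbf u(t)\|_1$. By (4.6), the remaining ones contribute at least $\Phi/24$. Hence

$$\|\mathbf u(t)\|_2\ge\frac{\Phi}{24\sqrt{k_0}}.$$

*Step 3: sparse leaders improve quickly.* By (4.4), the quantity $F_3+Z\in[0,3\Phi]$ now falls by at least $\theta\Phi/(24\sqrt{k_0})$ in every iteration. This is impossible if

$$H=\ell+n+\lceil72\sqrt{k_0}/\theta\rceil+1=O(\Lambda\ln(2D)).$$

The claim follows.

By lemma 6, time $t_1+\lceil\Lambda\rceil$ has level $F_0$. The level then halves every $H+1$ iterations until $t_2$. Since $t_2-t_1\ge a_0T/4-2$ and $H+1\ge\lceil\Lambda\rceil+2$, there are at least $a_0T/(4(H+1))-2$ halvings. If this number is not positive, (3.3) follows from $F_1\le F_0$. Otherwise, elitism preserves the gain until time $T$, and (3.3) follows again. □

## 5. Shifted problems and discussions

### 5.1 The speed is specific to the origin

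Part (1) below is the counting bound of [9], in the form needed here.

**Proposition 4**

(1) Let $\mathbf x_g$ be uniform in $[-R/2,R/2]^D$. Suppose a randomized algorithm evaluates $f(\cdot-\mathbf x_g)$ at $n$ points, and uses the values only through comparisons among them. The probability that some evaluated point is within $\ell_1$ distance $RD/20$ of $\mathbf x_g$ is at most $n^{n+1}e^{-D}$.

(2) Let $y\ne0$, $0<\varepsilon\le|y|/4$ and $|y|+\varepsilon<R_j$. For every objective and each of the three rules, the GWO satisfies

$$\mathbb P\{|x_{ij}(t)-y|\le\varepsilon\text{ for some }i\text{ and some }t\ge2\}\le8NT\sqrt{\varepsilon/|y|}.$$

The proof is in the Appendix. By part (1), even a coarse solution of a randomly shifted problem costs $\Omega(D/\ln D)$ evaluations. With a polylogarithmic budget, the GWO itself succeeds on only an exponentially small fraction of shifts. The speed in proposition 2 therefore cannot come from learning where the optimum is.

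By part (2), for fixed $N$, an error exponentially small in $T$ has vanishing probability at every interior minimizer other than the origin.

### 5.2 Discussions

Proposition 1 shows that moving leaders have a cost. Suppose the box is bounded and the final leaders keep $k$ coordinates away from zero. Then either there were only logarithmically many renewals in $[t_1,t_2]$, or the mean time between them was at least of order $k/\ln N$. Some stagnation is thus necessary for solving a shifted problem.

The memoryless rule cannot stagnate. If the minimizer has more than $K\ln N$ nonzero coordinates, proposition 3(1) shows that its final population misses the minimizer with probability tending to one as $T\to\infty$.

The results have three limitations.

- The constants are very conservative, since only the iterations with $a\le1/2000$ are credited with progress. The bounds describe scaling and do not predict errors at $D=30$. No simulations are reported.
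- Proposition 2 requires a slowly growing population. Fixed $N$ is covered by propositions 1 and 3.
- No sublinear bound is claimed for the sphere under the elitist rules. Multiplicative noise increases the expected squared Euclidean norm, so the argument based on (4.1) does not apply.

## 6. Conclusion

Renewal of the leaders contracts all but a few coordinates of the GWO towards zero, whatever the objective. On $\ell_1$-type functions, the original elitist algorithm renews its leaders often enough to converge in a number of evaluations polylogarithmic in the dimension. No comparison-based method can do this for a typical shift. Success of the GWO on an origin-centred benchmark is therefore not, by itself, evidence that it can locate an optimum.

## Appendix

### Proof of lemma 1

Put $\alpha=12a_0=0.006$, and let $[l,h]$ be the smallest interval containing all values at time $r_g$. Some leader, with value $q$, is present at all times from $r_g$ until just before $r_{g+1}$. Put

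$$H_+=\max(h-q,\alpha s),\qquad H_-=\max(q-l,\alpha s).$$

We show by induction that all values stay in $[q-H_-,q+H_+]\subseteq[l-\alpha s,h+\alpha s]$. If this holds at time $t<r_{g+1}$, then $|\xi_i|\le3a_0(1+\alpha)s\le\alpha s/3$. One leader equals $q$, and $\Pi(m+\xi_i)$ lies between $m$ and $m+\xi_i$. Hence every new value lies in

$$\big[\,q-\tfrac23H_--\tfrac13\alpha s,\ \ q+\tfrac23H_++\tfrac13\alpha s\,\big]\subseteq[q-H_-,q+H_+].$$

This proves (1). All agents and leaders of time $r_{g+1}$ were produced after $r_g$, so

$$d(r_{g+1})\le\tfrac23d(r_g)+2\alpha s.$$

In the coherent case we may assume $[l,h]\subseteq[3s/4,s]$. All values then remain at least $0.744s$, and $d(r_{g+1})\le0.179s\le s(r_{g+1})/4$. This proves (2).

Otherwise $s<4d(r_g)$, so $d(r_{g+1})\le\frac34d(r_g)$. Under the hypothesis of (3) with $g\ge1$, it follows that

$$s(r_g)\le1.006\cdot4d(r_{g-1})\le1.006\cdot8(3/4)^{g-1}s(r_0)\le11(3/4)^gs(r_0).\qquad\square$$

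### Proof of lemma 2

Let $r_0=t<r_1<\dots<r_{G'}$ be all the renewals up to $t'$, so that $G'\ge G=G(t,t')$.

Define probability weights $\lambda_k(\tau)$ on the leaders, backwards from $\lambda_k(r_{G'})=1/3$. In passing from $\tau+1$ to $\tau$, a leader present at both times keeps its weight. The total weight of the newly appointed leaders is shared equally among the three leaders of time $\tau$. These weights are deterministic. For $M(\tau)=\sum_k\lambda_k(\tau)p_k(\tau)$,

$$M(\tau+1)-M(\tau)=\sum_{k\text{ new}}\lambda_k(\tau+1)\big(p_k(\tau+1)-m(\tau)\big).$$

Put $V(\tau)=\sum_{k\text{ new}}\lambda_k(\tau+1)^2$. Each leader of time $r_{g+1}$ was appointed after $r_g$, and its weight at appointment is at least its weight at $r_{g+1}$. Hence

$$\sum_{\tau=r_g}^{r_{g+1}-1}V(\tau)\ge\sum_k\lambda_k(r_{g+1})^2\ge\frac13.\tag{A.1}$$

Suppose the coordinate is coherent at $r_g$. If $s(r_g)=0$, it stays zero. Otherwise we may assume by symmetry that its values are positive. Projection can then only decrease them, so

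$$M(\tau+1)\le M(\tau)+\eta,\qquad\eta=\sum_{k\text{ new}}\lambda_k(\tau+1)\,\xi_{i(k)}(\tau),$$

where the $i(k)$ are distinct prescribed agents.

Given the past, $\eta$ is centred, and $|\eta|\le M(\tau)/2$ by lemma 1. For $\tau\le t_2$, Eq. (2.3) and $(0.744/1.006)^2>1/2$ give

$$\mathbb E\eta^2\ge V(\tau)\,a_0^2M(\tau)^2/216.$$

We use the inequality

$$\sqrt{1+y}\le1+\frac y2-\frac{y^2}{16},\qquad|y|\le\frac12.\tag{A.2}$$

It shows that each such iteration multiplies the conditional expectation of $\sqrt M$ by at most $\exp(-V(\tau)a_0^2/3456)$. By (A.1), the factor from $r_g$ to $r_{g+1}$ is at most $e^{-\gamma}$ if $g<G$. It is at most $1$ for every $g$.

Let $g_0$ be the first coherent index, or $G'$ if there is none. This is a stopping index. Coherence persists, and $|M|\le s\le\frac43|M|$ at coherent times. Therefore, given the past at $r_{g_0}$,

$$\mathbb E\sqrt{s(r_{G'})}\le\sqrt{4/3}\;e^{-\gamma(G-g_0)_+}\sqrt{s(r_{g_0})}.$$

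Lemma 1 gives $\sqrt{s(r_{g_0})}\le\sqrt{11}\,e^{-\gamma g_0}\sqrt{s(t)}$ and $s(t')\le1.006\,s(r_{G'})$. Finally, $\frac43\cdot11\cdot1.006<16$. □

### Proof of lemma 3

Since $w_j\le9u_j+z_j$,

$$\beta_j\le11a_0u_j+a_0z_j=11a_0|m_j|+11a_0\Gamma_j+a_0z_j.$$

Hence

$$|x'_j|\le\big||m_j|+\sigma_j\xi_j\big|\le|m_j|+\sigma_j\xi_j+2(\beta_j-|m_j|)_+\le u_j-(1-22a_0)\Gamma_j+2a_0z_j+\sigma_j\xi_j.$$

Summing over $j$ gives (4.1).

If no leader changes, then $w_j(t+1)\le(1+11a_0)u_j+a_0z_j$, so $z_j(t+1)\le a_0z_j$. Otherwise a new leader has a $j$th coordinate of modulus at least $|m_j|-\beta_j$. Then $9u_j(t+1)\ge3(|m_j|-\beta_j)$, and

$$z_j(t+1)\le(4\beta_j-2|m_j|)_+\le44a_0\Gamma_j+4a_0z_j.$$

Summing over $j$ gives (4.2). □

### Proof of lemma 4

Two published inequalities are used.

- Harris' inequality [14]: two events that are both decreasing in finitely many independent real variables are non-negatively correlated.
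- The inequality of Bobkov and Chistyakov [15]: if independent real variables have densities bounded by $M_1,\dots,M_n$, their sum has a density bounded by $\sqrt2\,(\sum_jM_j^{-2})^{-1/2}$.

Put $v_j=u_j+|x_j|$. Choose $k(j)$ such that $P_j=|p_{k(j)j}|\ge u_j$, and let $b_j=|C_{k(j)j}\,p_{k(j)j}-x_j|$. Then $\mathbb P\{b_j\ge v_j/8\}\ge1/2$. Indeed, if $|x_j|\le3P_j$, then $b_j\ge P_j/2\ge v_j/8$ with probability at least $1/2$. Otherwise $b_j\ge|x_j|-2P_j\ge v_j/4$ always.

Let $J$ be the set of $j$ such that $v_j>0$, $b_j\ge v_j/8$, and $\sigma_jA_{kj}\le0$ for $k=1,2,3$. The variable $Q=\rho^{-2}\sum_{j\in J}v_j^2$ lies in $[0,1]$ and has mean at least $1/16$. Hence $\mathbb P\{Q\ge1/32\}\ge1/32$. Define

$$E=\{Q\ge1/32\}\cap\Big\{\sum_j\sigma_j\xi_j\le0\Big\}.$$

Given the $C_{kj}$, both events are decreasing in the variables $\sigma_jA_{kj}$, and the second has probability at least $1/2$. Harris' inequality gives $\mathbb P(E)\ge1/64$.

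Now condition on all $C_{kj}$ and on the signs of all $A_{kj}$, which determines $J$. Condition also on all $A_{kj}$ except the $A_{k(j)j}$ with $j\in J$.

For $j\in J$, the variables $\sigma_j(m_j+\xi_j)$ are then independent and uniform on intervals of length $ab_j/3\ge a_0v_j/48$. They lie in $[-3a_0R_j,R_j]$, so they are not projected. Thus $|x'_j|$ has a density bounded by $96/(a_0v_j)$. On $\{Q\ge1/32\}$, the second inequality bounds the conditional density of $\|\mathbf x'\|_1$ by $768/(a_0\rho)$. □

### Proof of lemma 5

*Independent copies of the agents.* Fix $t$ and condition on the history up to $t-\ell$. Fix a pattern for the next $\ell$ iterations. Let $U$ be the set of at most $3\ell$ agents that it appoints as leaders, and condition also on their coefficients.

In the forced process, this determines the leaders and $\mathbf w$ up to time $t$. It therefore determines whether (4.3) holds. Suppose that it does.

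For $i\notin U$, let $\mathbf y_i$ start from $0$ at time $t-\ell$. Update it until time $t+1$, using the forced leaders and the coefficients of agent $i$. These trajectories are independent, identically distributed, and bounded coordinatewise by $\mathbf w$. An update is $a_0$-Lipschitz in each coordinate of the old position. So (4.3) gives

$$\|\mathbf x_i(t+1)-\mathbf y_i(t+1)\|_1\le\theta\|\mathbf u(t)\|_2.\tag{A.3}$$

*An increasing triple.* Apply lemma 4 to the update of $\mathbf y_i(t)$. This gives an event $E_i$ and a scale $\rho_i\ge\|\mathbf u\|_2$. Put

$$Y_i=\|\mathbf y_i(t+1)\|_1,\qquad B=\|\mathbf u\|_1-\tfrac12\Gamma+2a_0Z.$$

By (4.1), $Y_i\le B$ on $E_i$. Call three indices *separated* if $E_i$ holds for each of them, and

$$Y_i\le B-8\theta\rho_i,\qquad|Y_i-Y_{i'}|>8\theta\max(\rho_i,\rho_{i'})$$

for all distinct $i,i'$ among them.

Condition on the three positions at time $t$. Apply the interval bound of lemma 4 to each index, and to the member of each pair with the larger $\rho_i$. The triple is then separated with probability at least $64^{-3}-72K_1\theta$. Fix $\theta=64^{-3}/(144K_1)$.

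By symmetry, with probability at least $64^{-3}/12$ the triple is separated and $Y_i$ increases with $i$. The indices outside $U$ contain at least $N/4$ disjoint triples. So such a triple exists except with probability $e^{-cN}$.

Summed over $t$ and over patterns, the failure probability is at most $TN^{6\ell}e^{-cN}\le\delta$. Outside this event, the conclusion holds in particular for the pattern of the actual run.

*Effect on the leaders.* Let $i$ belong to the triple, and put $\mathbf x=\mathbf x_i(t+1)$. We have $\|\mathbf y_i(t+1)\|_2\le2\rho_i$, so (A.3) gives $\|\mathbf x\|_2\le3\rho_i$. Both numbers $\|\mathbf x\|_1\pm\theta\|\mathbf x\|_2$ are therefore within $4\theta\rho_i$ of $Y_i$. They are at most $B'=B-4\theta\|\mathbf u\|_2$.

We claim that $F_3(t+1)\le B'$. This is clear if $B'\ge F_0$. Otherwise (3.1) gives $|f(\mathbf x)-Y_i|\le4\theta\rho_i$. The three fitness values $\varphi_1,\varphi_2,\varphi_3$, listed in order of index, then satisfy $\varphi_1<\varphi_2<\varphi_3\le B'$.

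For the best-so-far rule, this proves the claim. For the sequential rule, $F_1\le\varphi_1$ once the first of these agents has been processed. The second cannot overwrite $\mathbf p_1$, so afterwards $F_2\le\varphi_2$. The third can overwrite neither $\mathbf p_1$ nor $\mathbf p_2$, so afterwards $F_3\le\varphi_3$.

Finally, (3.1) and $\|\mathbf p_k\|_2\le3\|\mathbf u\|_2$ give $\|\mathbf u\|_1\le\bar F+3\theta\|\mathbf u\|_2$. Thus

$$F_3(t+1)\le\bar F-\tfrac12\Gamma+2a_0Z-\theta\|\mathbf u\|_2.$$

Adding (4.2) gives (4.4). □

### Proof of lemma 6

By (3.1), $\|\mathbf x\|_1\le1.1f(\mathbf x)$. This gives the bound on $\|\mathbf u\|_1$, and (4.5) follows from the recursion for $\mathbf w$.

For all $a\le2$, the equality in (2.3) gives

$$\mathbb E|\xi_{ij}|\le\tfrac a3(6u_j+|x_{ij}|)\le4u_j+\tfrac23|x_{ij}|.$$

Hence $\mathbb E\|\mathbf x_i(t+1)\|_1\le5.5F_0+\frac23\mathbb E\|\mathbf x_i(t)\|_1$, and so $\mathbb E\|\mathbf x_i(t)\|_1\le17F_0$ for all $t$.

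By Markov's inequality, $\|\mathbf w(t_1)\|_1\le17NF_0/\delta\le17e^\Lambda F_0$ with probability at least $1-\delta$. After $\lceil\Lambda\rceil$ applications of (4.5), this bound becomes $1.21F_0+17(ea_0)^\Lambda F_0\le2F_0$. □

### Proof of proposition 3

(1) Every iteration is a renewal, so $G(t_1,T)\ge a_0T/4-2$. Also $T-t_1\le a_0T/2$ and $s_j(t_1)\le R$. Proposition 1 now gives the result.

(2) We first note that, given the present state, if $u_j>0$ then every interval $I$ satisfies

$$\mathbb P\{\xi_{ij}\in I\}\le\tfrac52\sqrt{|I|/(au_j)}.\tag{A.4}$$

To see this, take $b_j$ as in the proof of lemma 4. Then $\mathbb P\{b_j\le\nu u_j\}\le\nu$. On the complement, $\xi_{ij}$ has a conditional density bounded by $3/(2a\nu u_j)$. Choose $\nu=\sqrt{|I|/(au_j)}$.

Now consider the actual run at a time $t\ge t_1$ at which coordinate $j$ is coherent and, without loss of generality, positive. Let $S$ be the set of the three selected agents. Then

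$$m_j(t+1)\le m_j+\eta,\qquad\eta=\tfrac13\sum_{i\in S}\xi_{ij},\qquad|\eta|\le m_j/2.$$

Given all other displacements, the indicator of $i\in S$ is a non-increasing function of the centred variable $\xi_{ij}$. Hence $\mathbb E\eta\le0$.

If $t\le t_2$, apply (A.4) to one member of each of the $\binom N3$ possible triples, conditionally on the other two. For $\kappa=cN^{-6}$, a union bound gives $\mathbb P\{|\eta|\le\kappa m_j\}\le1/2$. Thus $\mathbb E\eta^2\ge\kappa^2m_j^2/2$.

By (A.2), each iteration up to $t_2$ multiplies the conditional expectation of $\sqrt{m_j}$ by at most $1-\kappa^2/32$. Each later iteration multiplies it by at most $1$.

The last paragraph of the proof of lemma 2 now applies, with $M=m_j$ and with $\gamma_N=\min(\gamma,\kappa^2/32)$ in place of $\gamma$. It gives $\mathbb E\sqrt{s_j(T)}\le4\sqrt R\,e^{-\gamma_N(t_2-t_1)}$. Consequently,

$$\mathbb P\{\max_js_j(T)>\varepsilon R\}\le4D\varepsilon^{-1/2}e^{-\gamma_N(t_2-t_1)},$$

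which is at most $\delta$ when $K_N$ is large enough. □

### Proof of proposition 4

(1) Fix the randomness of the algorithm. At each step, the earlier comparisons have at most $n^n$ outcomes. So at most $n^{n+1}$ points can be evaluated, over all values of $\mathbf x_g$. An $\ell_1$ ball of radius $RD/20$ has volume

$$(RD/10)^D/D!\le(eR/10)^D\le e^{-D}R^D.$$

A union bound proves the claim.

(2) The interval $[y-\varepsilon,y+\varepsilon]$ lies in the interior of $[-R_j,R_j]$, so projection can be ignored. Condition on the state at time $t$.

If $u_j\ge|y|/2$, then (A.4) bounds the probability that $x_{ij}(t+1)$ falls in this interval by $5\sqrt{\varepsilon/(a|y|)}$.

Otherwise the interval is at distance at least $|y|/4$ from $m_j$. Given the $C_{kj}$, the variable $\xi_{ij}$ is a sum of independent centred uniform variables, hence symmetric and unimodal. The probability is then at most $4\varepsilon/|y|\le5\sqrt{\varepsilon/(a|y|)}$.

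Sum over $i$ and $t$, using $\sum_{t<T}a^{-1/2}\le\sqrt2\,T$. □

## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46-61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I, arXiv preprint, 2022.

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] P. Niu, S. Niu, N. Liu, L. Chang, The defect of the Grey Wolf optimization algorithm and its verification method, Knowledge-Based Systems, 171 (2019) 37-43.

[5] J. Kůdela, A critical problem in benchmarking and analysis of evolutionary computation methods, Nature Machine Intelligence, 4 (2022) 1238-1245.

[6] J. Kůdela, The evolutionary computation methods no one should use, arXiv:2301.01984, 2023.

[7] Y. Xu, R. Zhong, J. Yu, The LLM proposes, the benchmark disposes: center bias in LLM-driven algorithm design, arXiv:2611.35819, 2026.

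[8] R. Vrabel, Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization, arXiv:2612.01385, 2026.

[9] O. Teytaud, S. Gelly, General lower bounds for evolutionary algorithms, in: Parallel Problem Solving from Nature IX, Springer, 2006, pp. 21-31.

[10] M. A. Lones, Mitigating metaphors: a comprehensible guide to recent nature-inspired algorithms, arXiv:1902.08001, 2019.

[11] S. Kakutani, On equivalence of infinite product measures, Annals of Mathematics, 49 (1948) 214-224.

[12] B. Touri, A. Nedić, Product of random stochastic matrices, IEEE Transactions on Automatic Control, 59 (2014) 437-448.

[13] D. Aldous, P. Diaconis, Longest increasing subsequences: from patience sorting to the Baik-Deift-Johansson theorem, Bulletin of the American Mathematical Society, 36 (1999) 413-432.

[14] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society, 56 (1960) 13-20.

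[15] S. G. Bobkov, G. P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, Journal of Mathematical Sciences, 199 (2014) 100-106.
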